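\documentclass{article}

\usepackage[numbers]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Ch}{\widehat{C}^{\alpha}}

\title{A short proof of conditional validity for conformal kernel depth regions in separable Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kernel depth orders the possible values of a response in a Hilbert space, and conformal calibration turns this order into prediction regions. The main theorem of Matabuena, Ghosal, Mozharovskyi, Madrid Padilla and Onnela states that these regions have asymptotically nominal coverage at every value of the predictor, provided the estimator of the conditional depth rank is uniformly consistent. We give a self-contained proof of a few lines. It compares the calibration threshold with the same order statistic of the true ranks, and then applies Bernoulli's law of large numbers. It uses neither the distribution of the estimated scores nor the marginal coverage theorem of conformal prediction. The conclusion holds uniformly in the predictor and conditionally on the sample, and ties are allowed. The same comparison proves the unconditional and homoscedastic consistency theorems for these regions.
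\end{abstract}

\section{Introduction}

Depth measures provide a center-outward ordering for data that have no natural order \cite{zuo}. Li and Liu \cite{liliu} used this ordering to construct multivariate tolerance regions. Kernel mean embeddings are themselves depth measures \cite{wynne}, which makes a similar construction available for functional data.

In regression, conformal prediction \cite{vovk} calibrates such regions so that they cover the response with a prescribed probability, on average over the predictor. Coverage at a given value of the predictor requires assumptions \cite{leiwasserman}. Chernozhukov, W\"uthrich and Zhu \cite{cwz} and Izbicki, Shimizu and Stern \cite{izbicki} obtained it asymptotically for scalar responses by taking an estimated conditional rank as the score. Matabuena et al.\ \cite{source,revised} applied this idea to the conditional kernel depth of a response in a separable Hilbert space. Their main theoretical result is asymptotic conditional validity \cite[Theorem 5]{source}. A related construction in metric spaces appears in \cite{qiu}.

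Several arguments are known for results of this type. The one in \cite{cwz} combines the uniform convergence of an empirical distribution function with a perturbation lemma for the estimated scores. The shortest one that we know is due to Laplante \cite{laplante} and has three steps. The gap between conditional and marginal coverage is bounded by a Kolmogorov distance between two laws of the estimated score (Lemma 1 there). This distance is bounded by the estimation error (Lemma 2). The two-sided marginal coverage theorem then identifies the level. That argument assumes a continuous estimated distribution function, excludes ties in its last step, and averages over the calibration sample. A fixed calibration sample is treated by a further result (Lemma 3), which assumes strictly increasing distribution functions and involves a term of Dvoretzky--Kiefer--Wolfowitz type. The proofs of \cite{source,revised} were not part of the texts available to us, so we cannot compare with them line by line.

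We show that the theorem of \cite{source} needs none of these steps. If each score is within $\delta$ of the true rank, then the threshold is within $\delta$ of an order statistic $T$ of uniform variables. The coverage at every point is therefore within $2\delta$ of $1-T$.

The ingredients are classical. The stability of order statistics is folklore. The comparison of empirical quantiles of estimated and true ranks appears, inside a longer argument under weaker consistency assumptions, in \cite{izbicki}, which is the closest precedent for our proof. Conformal regions are also compared with oracle regions in \cite{lei} and \cite[Lemma 3]{laplante}. Our contribution is to reduce the whole proof to one such comparison.

\subsection{Motivating example: Gaussian functional responses}\label{sec:example}

Consider the model of \cite{source}, in which $Y$ given $X=x$ is Gaussian with mean $m(x)$ and covariance operator $\Sigma(x)\neq0$. Take the kernel $\exp\{-\|y-y'\|^2/(2h^2)\}$. Let $(e_j)$ be an orthonormal basis of eigenvectors of $\Sigma(x)$, with eigenvalues $(\lambda_j)$. Integrating the kernel one coordinate at a time gives the depth
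\[
D(x,y)=c(x)\exp\Big\{-\frac12\sum_j\frac{\langle y-m(x),e_j\rangle^2}{h^2+\lambda_j}\Big\},
\qquad c(x)=\prod_j(1+\lambda_j/h^2)^{-1/2}>0.
\]
At $y=Y$, the sum is a nonzero weighted sum of independent $\chi^2_1$ variables, so the depth has a continuous conditional law. If $\Sigma(x)$ is constant, this law does not depend on $x$, and one depth threshold serves all predictors. In general the depth must first be converted into a conditional rank. Our proofs do not use the Gaussian model.

\subsection{Notation and problem definition}

Let $\cX$ and $\cY$ be separable Hilbert spaces. The observations $\cD_n=\{(X_i,Y_i)\}_{i=1}^n$ and a new pair $(X,Y)$ are i.i.d.\ in $\cX\times\cY$. We write $P_X$ for the law of $X$, and fix a version $P_x$ of the law of $Y$ given $X=x$. For a kernel $k_{\cY}$ whose conditional mean embedding exists, the conditional depth is
\[
D(x,y)=\int k_{\cY}(y,y')\,P_x(dy').
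\]
All scores are jointly measurable. A supremum that is not measurable is replaced by its measurable cover.

Fix $\alpha\in(0,1)$. For a region $\Ch(x)\subseteq\cY$ computed from $\cD_n$, put
\[
\pi(x)=P_x\big(\Ch(x)\big)=\PP\big(Y\in\Ch(X)\mid X=x,\cD_n\big).
\]
Then $\EE\pi(x)=\PP(Y\in\Ch(X)\mid X=x)$. The problem is to show that both quantities tend to $1-\alpha$.

\subsection{Summary of contributions}

\begin{enumerate}
\item We give an elementary proof of asymptotic conditional validity (Theorem \ref{th:cond}) under the hypotheses of \cite{source}. The convergence is uniform in $x$, and holds with or without conditioning on the sample. Unconditional validity (Theorem \ref{th:uncond}) follows by averaging.
\item We obtain the homoscedastic consistency theorem of \cite{source} from the same comparison (Theorem \ref{th:hom}).
\item We read explicit error bounds off the proof, including convergence to the oracle region in the heteroscedastic case (Corollary \ref{cor:rates}).
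\end{enumerate}

\section{Prediction region algorithms and their validity}

\subsection{Conditional depth ranks}

Define the conditional distribution function of the depth, and the conditional depth rank, by
\[
F_x(t)=P_x\{y:D(x,y)\le t\},\qquad g(x,y)=F_x(D(x,y)).
\]
This is the function $g$ of \cite{source}, in the explicit form given in \cite[Section 2.3]{revised}. We adopt the continuity hypothesis of \cite[Section 2.3]{source}: each $F_x$ is continuous. The rank is then uniform on $[0,1]$ under every $P_x$:
\begin{equation}\label{eq:unif}
P_x\{y:g(x,y)\le u\}=u,\qquad 0<u<1.
\end{equation}
Indeed, if $t$ is the largest solution of $F_x(t)=u$, then $g(x,y)\le u$ exactly when $D(x,y)\le t$.

\subsection{General formulation}

Algorithm \ref{alg:general} restates the procedure of \cite[Algorithm 2]{source}.

\medskip
\begin{algorithm}[H]
\KwIn{The sample $\cD_n$, a fixed partition $\cS_1,\cS_2,\cS_3$ of its indices with $|\cS_3|=N$, and an integer $1\le r\le N$.}
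\KwOut{A region $\Ch(x)$ for each $x\in\cX$.}
\begin{enumerate}
\item Fit an estimator $\widehat D$ of $D$ on $\cS_1$.
\item Fit an estimator $\widehat F_x$ of $F_x$ from the pairs $(X_i,\widehat D(X_i,Y_i))$, $i\in\cS_2$.
\item Put $\widehat g(x,y)=\widehat F_x(\widehat D(x,y))$, and $s_i=\widehat g(X_i,Y_i)$ for $i\in\cS_3$.
\item Let $\widehat q$ be the $r$th smallest of the $s_i$.
\item Output $\Ch(x)=\{y:\widehat g(x,y)\ge\widehat q\}$.
\end{enumerate}
\caption{Conformal region based on depth ranks}
\label{alg:general}
\end{algorithm}
\medskip

The threshold is called the empirical $1-\alpha$ quantile in \cite{source}. Since the region keeps the large scores, this quantile is counted from the top, as in Assumption 1 of that paper. The usual conformal choice is $r=\lfloor\alpha(N+1)\rfloor$, and we allow any $r$ with $r/N\to\alpha$. An interpolated quantile gives a region lying between those of two consecutive values of $r$, so the limit theorems cover it too.

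\begin{assumption}\label{ass:general}
We require three conditions.
\begin{enumerate}
\item $F_x$ is continuous for every $x\in\cX$.
\item $N\to\infty$ and $r/N\to\alpha$.
\item $\delta:=\sup_{x\in\cX}\sup_{y\in\cY}|\widehat g(x,y)-g(x,y)|=o_p(1)$.
\end{enumerate}
\end{assumption}

The next two statements contain Theorems 4 and 5 of \cite{source}. They are proved together in Appendix \ref{app:main}.

\begin{theorem}[Asymptotic unconditional validity]\label{th:uncond}
Under Assumption \ref{ass:general},
\[
\PP\big(Y\in\Ch(X)\mid\cD_n\big)=1-\alpha+o_p(1)
\qquad\text{and}\qquad
\PP\big(Y\in\Ch(X)\big)\to1-\alpha.
\]
\end{theorem}

\begin{theorem}[Asymptotic conditional validity]\label{th:cond}
Under Assumption \ref{ass:general},
\[
\sup_{x\in\cX}\Big|\PP\big(Y\in\Ch(X)\mid X=x,\cD_n\big)-(1-\alpha)\Big|=o_p(1),
\]
and $\PP(Y\in\Ch(X)\mid X=x)\to1-\alpha$ uniformly in $x\in\cX$.
\end{theorem}

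\begin{remark}
The continuity hypothesis holds in the example of Section \ref{sec:example}. It cannot be dropped: if $Y$ is a function of $X$ and $\widehat g=g$, the coverage equals one. No continuity is required of the estimator, so step functions such as nearest-neighbor estimators, which produce ties, are allowed. The proof even permits $\widehat g$ to depend on the calibration sample.
\end{remark}

\begin{remark}
In \cite{source}, the second argument of $g$ sometimes denotes a depth value. One may then read the hypothesis as uniform consistency of $\widehat F_x$ for the continuous conditional distribution function of the \emph{fitted} depth. For this version, define $F_x$ and $g$ with $\widehat D$ in place of $D$. Given the first split, \eqref{eq:unif} holds and the calibration ranks are i.i.d.\ uniform, so the proof is unchanged.
\end{remark}

\subsection{Homoscedastic case}

The homoscedastic procedure \cite[Algorithm 3]{source} omits the second split and calibrates the depth itself. It is Algorithm \ref{alg:general} with $\widehat D$ in place of $\widehat g$. Put $G(t)=\PP(D(X,Y)\ge t)$. The following conditions are those of \cite[Assumption 1]{source}.

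\begin{assumption}\label{ass:hom}
We require three conditions.
\begin{enumerate}
\item $N\to\infty$ and $r/N\to\alpha$.
\item $\delta_D:=\sup_{x\in\cX}\sup_{y\in\cY}|\widehat D(x,y)-D(x,y)|=o_p(1)$.
\item The equation $G(q)=1-\alpha$ has a unique solution $q$, and $G$ is continuous at $q$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Homoscedastic consistency]\label{th:hom}
Let $C^\alpha(x)=\{y:D(x,y)\ge q\}$. Under Assumption \ref{ass:hom}, the homoscedastic procedure satisfies
\[
\int_{\cX}P_x\big(\Ch(x)\triangle C^\alpha(x)\big)\,P_X(dx)=o_p(1).
\]
If $F_x$ does not depend on $x$, the integral may be replaced by a supremum over $x$, and the conclusions of Theorem \ref{th:cond} hold for this procedure.
\end{theorem}

The first assertion is Theorem 6 of \cite{source}. The proof is in Appendix \ref{app:hom}.

\subsection{Heteroscedastic case}

When $F_x$ varies with $x$, we return to Algorithm \ref{alg:general}, whose oracle region is $C^\alpha(x)=\{y:g(x,y)\ge\alpha\}$. Any rate for $\widehat g$ transfers to the prediction region, as shown in Appendix \ref{app:rates}.

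\begin{corollary}[Error bounds]\label{cor:rates}
Suppose that each $F_x$ is continuous and that $r=\lfloor\alpha(N+1)\rfloor\ge1$. Then
\begin{align*}
\sup_{x\in\cX}\Big|\PP\big(Y\in\Ch(X)\mid X=x\big)-(1-\alpha)\Big|&\le2\,\EE\delta+\frac1{N+1},\\
\sup_{x\in\cX}P_x\big(\Ch(x)\triangle C^\alpha(x)\big)&\le4\delta+O_p(N^{-1/2}).
\end{align*}
\end{corollary}

\begin{remark}
Bounds of this kind are given in \cite[Sections 3.3 and 3.4]{laplante} under the additional regularity conditions listed in the introduction. They involve the local and average estimation errors, which can be smaller than $\delta$.
\end{remark}

\section{Discussion}

The proof leaves the estimated scores to a deterministic inequality, and computes probabilities only for the true ranks, whose law is known. This is why ties and the regularity of the estimator play no role. The kernel and the Hilbert structure serve only to define $D$, so any other depth with continuous conditional laws may be used.

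As in \cite[Theorem 5]{source}, uniform consistency is a hypothesis. Verifying it for a particular estimator, such as the GAMLSS estimator considered there, is a separate question that we do not address. The longer arguments of \cite{cwz,izbicki,laplante} remain useful when the estimator is consistent only on average.

\appendix
\section{Proofs}

\subsection{Proof of Theorems \ref{th:uncond} and \ref{th:cond}}\label{app:main}

By \eqref{eq:unif}, the true ranks $U_i=g(X_i,Y_i)$, $i\in\cS_3$, are i.i.d.\ uniform on $[0,1]$. Let $T$ be the $r$th smallest of them. The $r$th smallest entry of a list is nondecreasing in each entry, so $U_i-\delta\le s_i\le U_i+\delta$ gives $T-\delta\le\widehat q\le T+\delta$. Hence, for every $x$,
\begin{equation}\label{eq:sandwich}
\{y:g(x,y)\ge T+2\delta\}\ \subseteq\ \Ch(x)\ \subseteq\ \{y:g(x,y)\ge T-2\delta\}.
\end{equation}
Hold the sample fixed and apply $P_x$. Since $g(x,\cdot)$ is uniform under $P_x$,
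\begin{equation}\label{eq:key}
|\pi(x)-(1-T)|\le2\delta\qquad\text{for all }x\in\cX.
\end{equation}

For $t\in(0,1)$, we have $T<t$ exactly when the proportion of the $U_i$ below $t$ is at least $r/N$. This proportion tends to $t$ in probability by Bernoulli's law of large numbers, while $r/N\to\alpha$. So $\PP(T<t)$ tends to $0$ if $t<\alpha$ and to $1$ if $t>\alpha$. Thus $T\to\alpha$ in probability, and
\[
\sup_{x\in\cX}|\pi(x)-(1-\alpha)|\le\min\{1,\ 2\delta+|T-\alpha|\}=o_p(1).
\]
This is the first assertion of Theorem \ref{th:cond}. The minimum is bounded, so its expectation also tends to zero. The remaining assertions follow by averaging $\pi(x)$ over the sample, over $x\sim P_X$, or over both. \qed

\subsection{Proof of Theorem \ref{th:hom}}\label{app:hom}

Now let $T$ be the $r$th smallest of the true depths $D(X_i,Y_i)$, $i\in\cS_3$. As above, $|\widehat q-T|\le\delta_D$. The proportion of these depths that are strictly below $t$ tends in probability to $1-G(t)$. By monotonicity of $G$ and uniqueness of $q$, this limit is less than $\alpha$ for $t<q$ and greater than $\alpha$ for $t>q$. Hence $T\to q$ in probability.

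The functions $\widehat D-\widehat q$ and $D-q$ therefore differ by at most $\rho:=2\delta_D+|T-q|=o_p(1)$, and so
\[
\Ch(x)\triangle C^\alpha(x)\subseteq\{y:q-\rho\le D(x,y)<q+\rho\}.
\]
With the sample fixed, the integral in the theorem is at most $G(q-\rho)-G(q+\rho)$. This is $o_p(1)$ by continuity of $G$ at $q$.

If $F_x$ does not depend on $x$, then $P_x\{y:D(x,y)\ge t\}=G(t)$ for all $x$ and $t$. The same bound then holds at every $x$, and $P_x(C^\alpha(x))=1-\alpha$. Consequently $\sup_x|\pi(x)-(1-\alpha)|\le G(q-\rho)-G(q+\rho)=o_p(1)$, and we average as before. \qed

\subsection{Proof of Corollary \ref{cor:rates}}\label{app:rates}

Let $T$ be as in Appendix \ref{app:main}. Of Assumption \ref{ass:general}, relations \eqref{eq:sandwich} and \eqref{eq:key} used only continuity. As a uniform order statistic, $T$ has the $\mathrm{Beta}(r,N+1-r)$ law, with mean $p=r/(N+1)$ and variance $p(1-p)/(N+2)$. Since $|p-\alpha|\le1/(N+1)$, taking expectations in \eqref{eq:key} gives the first bound. Chebyshev's inequality gives $|T-\alpha|=O_p(N^{-1/2})$.

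Both $\Ch(x)$ and $A(x)=\{y:g(x,y)\ge T\}$ lie between the outer sets in \eqref{eq:sandwich}, so $P_x(\Ch(x)\triangle A(x))\le4\delta$. Also $P_x(A(x)\triangle C^\alpha(x))=|T-\alpha|$. Adding these gives the second bound. \qed

\end{document}
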